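\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{Proposition}[theorem]{Proposition}
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Mean Field Game for Renewable Energy:\\
An Elementary Proof of Existence and Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the mean field game (MFG) with common noise by which Campi and Wu
describe investment in renewable generation. We give a short proof of their main
theorem: if the spot price is a bounded, Lipschitz and non-increasing function of
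average capacity, then the game has exactly one equilibrium. Completing a square
gives the best response, and a weighted average of the best response with the
identity is a contraction on any finite horizon. No maximum principle or theory
of forward-backward stochastic differential equations (FBSDEs) is needed. The
same square shows that the equilibrium is an $\epsilon$-Nash equilibrium of the
open-loop $N$-player game with $\epsilon=O(1/N)$, improving their bound
$O(1/\sqrt N)$. Finally, we deduce the well-posedness of the equilibrium FBSDE
and the existence of a continuous decoupling field.
\end{abstract}

\section{Introduction}

Wind and solar producers lower the price of electricity as they expand, so the
return on one producer's investment depends on the investment of all the others.
Mean field games \cite{HMC2006,LL2007} are a natural language for this feedback.
Building on \cite{ABBC2023}, Campi and Wu \cite{CW2026} study a game in which
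capacities are exposed to individual and common shocks and are adjusted at a
quadratic cost. Their main result, \cite[Theorem 7]{CW2026}, is that this game has
a unique equilibrium. In this paper, we prove that theorem directly from Banach's
fixed point theorem.

The proof in \cite{CW2026} uses the stochastic maximum principle to reach a
coupled FBSDE, and then quotes its solvability from Pardoux and Tang
\cite{PT1999}. The difficulty lies in the quoted step, since Picard iteration for
a coupled system generally contracts only under a smallness condition. The usual
remedies are continuation in a parameter \cite{PW1999} and the pasting of
short-time solutions by means of a priori estimates; see \cite{D2002}, and
\cite{A2016} for games with common noise. Another route passes through an
auxiliary optimisation problem, as in Lucas and Prescott \cite{LP1971} and the
theory of potential MFGs \cite{HS2024}.

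We avoid these constructions by means of two observations. First, profit is linear
in a producer's own capacity. The best response is therefore explicit and depends
on the common noise alone. Second, because the price is non-increasing, a change
in the population's control and the resulting change in the best response have a
non-positive inner product. Averaging the control with its best response then
gives a contraction, however long the horizon and however steep the price.

Both ingredients have precedents. Calvia, Federico, Ferrari and Gozzi
\cite[Section 3]{CFFG2024} compute the best response in the same way for an
investment game without common noise. On a finite horizon, they then obtain
existence from Schauder's theorem and uniqueness from a separate argument. The
closest work to ours is that of Meynard \cite[Lemma 2.8]{M2026}, who shows that
the first-order condition of a displacement monotone MFG defines a Lipschitz,
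strongly monotone operator on the space of controls. Our inequalities
\eqref{KEY} are the counterpart of that lemma. It is used there to analyse an
algorithm, while the equilibrium itself is obtained from an FBSDE
\cite[Lemma 2.5 and Theorem 2.7]{M2026}. The averaging device is due to
Zarantonello \cite{Z1960}, and we include its one-line proof; see \cite{GL2026}
for damped iterations in discrete-time MFGs. The rate $O(1/N)$ was obtained for
linear quadratic games, by a different method, in \cite{HY2021}. What we add is
that, in the model of \cite{CW2026}, these elementary ideas make up a complete
proof.

Under the price assumption of \cite{CW2026}, our contributions are the following.
\begin{enumerate}
\item We prove existence and uniqueness of the equilibrium
\cite[Theorem 7]{CW2026}. The whole argument consists of Lemma \ref{BR} and the
proof of Theorem \ref{MAIN}.
\item We prove the $\epsilon$-Nash property \cite[Theorem 9]{CW2026} with an
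explicit $\epsilon$ of order $1/N$.
\item We derive \cite[Proposition 6]{CW2026}, on the FBSDE and its decoupling
field, as a consequence of the fixed point argument.
\end{enumerate}
The social planner's problem in \cite[Section 3]{CW2026} is a separate question
and is not treated here.

Section \ref{SDG} recalls the $N$-player game and Section \ref{MFG} its mean field
version. The main theorem is proved in Section \ref{EU}. Sections \ref{EPS} and
\ref{FB} deal with the $\epsilon$-Nash property and the FBSDE, respectively.

\section{Model}

We work with the model of \cite[Section 2]{CW2026}, written in Hilbert space
notation.

\subsection{$N$-player Stochastic Differential Games}\label{SDG}

Fix $T>0$ and independent Brownian motions $W^0,W^1,\dots$ on a complete
probability space, with $W^0$ the common noise. For $N\ge0$, let
$\mathbb F^N=(\F^N_t)_{t\in[0,T]}$ be the augmented filtration of
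$W^0,\dots,W^N$. Let $\HH^N$ be the Hilbert space of real, square integrable,
$\mathbb F^N$-progressively measurable processes, with
\[
\ip{\alpha}{\beta}=\E\Big[\int_0^T\alpha_t\beta_t\,dt\Big],
\qquad \|\alpha\|^2=\ip{\alpha}{\alpha}.
\]
Equality in $\HH^N$ means equality $dt\otimes d\mathbb P$-almost everywhere, and
$\HH^0\subset\HH^1\subset\cdots$.

Producer $i\in\{1,\dots,N\}$ chooses an adjustment rate $\alpha^i\in\HH^N$, and
its capacity follows
\[
dX^i_t=(-\delta X^i_t+\alpha^i_t)\,dt+\sigma\,dW^i_t+\sigma^0\,dW^0_t,
\qquad X^i_0=\xi_0 .
\]
With $\bar X=\frac1N\sum_{j=1}^NX^j$, it seeks to maximise
\[
J^i(\alpha^i,\alpha^{-i})=\E\Big[\int_0^T\Big(X^i_t\big(P(t,\bar X_t)-c_p\big)
-c_I\alpha^i_t-c_a(\alpha^i_t)^2\Big)dt\Big],
\]
where $\alpha^{-i}$ lists the controls of its competitors. We take $c_a>0$ and
$\delta\ge0$. The constants $\xi_0,\sigma,\sigma^0,c_p,c_I$ may be any real
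numbers. This covers all parameters allowed in \cite{CW2026}, and either noise may
vanish. The following is \cite[Assumption 1]{CW2026} and is in force throughout.

\begin{Assumption}\label{ASS}
The price $P:[0,T]\times\R\to[0,P_{cap}]$ is a Borel function, and there is $L$
such that $P(t,\cdot)$ is non-increasing and $L$-Lipschitz for every $t$.
\end{Assumption}

Write $p(\mu)_t=P(t,\mu_t)-c_p$ for the profit margin along a process $\mu$. By
Assumption \ref{ASS}, $p$ maps each $\HH^N$ into itself and
\begin{equation}\label{PM}
\ip{\mu-\nu}{p(\mu)-p(\nu)}\le0,\qquad \|p(\mu)-p(\nu)\|\le L\|\mu-\nu\|.
\end{equation}
The state equation has the solution $X^i=m+K\alpha^i+U^i$, where
\begin{gather*}
m_t=e^{-\delta t}\xi_0+\sigma^0\int_0^te^{-\delta(t-s)}dW^0_s,\qquad
U^i_t=\sigma\int_0^te^{-\delta(t-s)}dW^i_s,\\
(K\alpha)_t=\int_0^te^{-\delta(t-s)}\alpha_s\,ds.
\end{gather*}
The processes $U^i$ are centred, identically distributed, and independent of each
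other and of $W^0$.

\subsection{Mean Field Game with Common Noise}\label{MFG}

In the limit game, the average capacity is replaced by a given process
$\mu\in\HH^0$. The representative producer has capacity $m+K\alpha+U^1$ and
expected profit
\begin{equation}\label{J}
J(\alpha;\mu)=\ip{m+K\alpha+U^1}{p(\mu)}-\ip{\alpha}{c_I}-c_a\|\alpha\|^2 .
\end{equation}
Its admissible controls are those in $\HH^1$, but \eqref{J} is meaningful for
$\alpha$ in any $\HH^N$.

\begin{definition}\label{MFE}
A pair $(\hat\mu,\hat\alpha)\in\HH^0\times\HH^1$ is a strong mean field
equilibrium (MFE) if
\begin{enumerate}
\item[(a)] $J(\hat\alpha;\hat\mu)\ge J(\alpha;\hat\mu)$ for all $\alpha\in\HH^1$;
\item[(b)] $\hat\mu_t=\E[\hat X_t\mid\F^0_t]$ a.s.\ for each $t\in[0,T]$, where
$\hat X=m+K\hat\alpha+U^1$.
\end{enumerate}
\end{definition}

In \cite{CW2026}, mean fields belong to the smaller space $\mathcal L^2$ of
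$\mathbb F^0$-progressively measurable processes with
$\E[\sup_t|\mu_t|^2]<\infty$. We obtain existence in the smaller class and
uniqueness in the larger one.

\subsubsection{Existence and Uniqueness}\label{EU}

We start with the best response. For $q\in\HH^0$, set
\[
(K^*q)_t=\E\Big[\int_t^Te^{-\delta(s-t)}q_s\,ds\,\Big|\,\F^0_t\Big].
\]
A progressively measurable version is
$e^{\delta t}(M_t-\int_0^te^{-\delta s}q_s\,ds)$, where $M$ is the
right-continuous $\mathbb F^0$-martingale ending at
$\int_0^Te^{-\delta s}q_s\,ds$. The Cauchy--Schwarz and Jensen inequalities give
\begin{equation}\label{KB}
\|K\alpha\|\le T\|\alpha\|,\qquad\|K^*q\|\le T\|q\|.
\end{equation}

\begin{Lemma}\label{BR}
Let $N\ge0$, $h\in\HH^N$ and $q,\mu\in\HH^0$. Define
$B(\mu)=\frac1{2c_a}\big(K^*p(\mu)-c_I\big)\in\HH^0$. Then
\begin{align}
\ip{Kh}{q}&=\ip{h}{K^*q},\label{ADJ}\\
J(B(\mu)+h;\mu)&=J(B(\mu);\mu)-c_a\|h\|^2.\label{SQ}
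\end{align}
\end{Lemma}

\begin{proof}
Put $\eta_t=\int_t^Te^{-\delta(s-t)}q_s\,ds$. By Fubini's theorem,
$\ip{Kh}{q}=\int_0^T\E[h_t\eta_t]\,dt$. The variable $\eta_t$ is
$\F^0_T$-measurable and $(W^1,\dots,W^N)$ is independent of $\F^0_T$, so
$\E[\eta_t\mid\F^N_t]=(K^*q)_t$. This proves \eqref{ADJ}. Expanding \eqref{J} and
using \eqref{ADJ}, we find
\[
J(\alpha+h;\mu)-J(\alpha;\mu)=\ip{h}{K^*p(\mu)-c_I-2c_a\alpha}-c_a\|h\|^2,
\]
and the inner product vanishes for $\alpha=B(\mu)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{MAIN}
Under Assumption \ref{ASS}, there is exactly one MFE $(\hat\mu,\hat\alpha)$.
Moreover, $\hat\alpha=B(\hat\mu)\in\HH^0$ and
$\hat\mu=m+K\hat\alpha\in\mathcal L^2$.
\end{theorem}

\begin{proof}
(i) By \eqref{SQ}, condition (a) holds if and only if $\hat\alpha=B(\hat\mu)$. In
that case $\hat\alpha\in\HH^0$ and, since $\E[U^1_t\mid\F^0_t]=0$, condition (b)
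reads $\hat\mu=m+K\hat\alpha$. Hence the equilibria are precisely the pairs
$(m+K\hat\alpha,\hat\alpha)$ in which $\hat\alpha$ is a fixed point of
\[
R:\HH^0\to\HH^0,\qquad R(\alpha)=B(m+K\alpha).
\]
Both $m$ and $K\hat\alpha$ lie in $\mathcal L^2$, by Doob's inequality and the
Cauchy--Schwarz inequality respectively.

(ii) Let $\kappa=LT^2/(2c_a)$. Given $\alpha,\beta\in\HH^0$, put
\[
h=\alpha-\beta,\qquad q=p(m+K\alpha)-p(m+K\beta),\qquad
r=R(\alpha)-R(\beta)=\frac{K^*q}{2c_a}.
\]
From \eqref{PM}, \eqref{KB} and \eqref{ADJ},
\begin{equation}\label{KEY}
\ip{h}{r}=\frac{\ip{Kh}{q}}{2c_a}\le0,\qquad\|r\|\le\kappa\|h\|.
\end{equation}
The map $\Phi(\alpha)=\big(\kappa^2\alpha+R(\alpha)\big)/(1+\kappa^2)$ has the
same fixed points as $R$, and \eqref{KEY} yields
\[
\|\Phi(\alpha)-\Phi(\beta)\|^2
=\frac{\kappa^4\|h\|^2+2\kappa^2\ip{h}{r}+\|r\|^2}{(1+\kappa^2)^2}
\le\frac{\kappa^2}{1+\kappa^2}\,\|h\|^2 .
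\]
Thus $\Phi$ is a contraction of $\HH^0$. By Banach's theorem, it has exactly one
fixed point.
\end{proof}

\begin{remark}
The proof is constructive: the iterates of $\Phi$ converge geometrically to
$\hat\alpha$ from any starting point in $\HH^0$. It is also unchanged if $c_I$ is
replaced by $c_I-v$ for a given subsidy process $v\in\HH^0$, as in
\cite[Section 3.1]{CW2026}.
\end{remark}

\subsubsection{The $\epsilon$-Nash Property}\label{EPS}

We return to the game of Section \ref{SDG} and let every producer use
$\hat\alpha$. This is the profile considered in \cite[Section 2.2.2]{CW2026},
since each adjoint process $\hat Y^i$ defined there equals $K^*p(\hat\mu)$.

\begin{definition}
A profile $(\hat\alpha^1,\dots,\hat\alpha^N)$ of controls in $\HH^N$ is an
$\epsilon$-Nash equilibrium if
$J^i(\alpha,\hat\alpha^{-i})\le J^i(\hat\alpha^i,\hat\alpha^{-i})+\epsilon$ for
all $i$ and all $\alpha\in\HH^N$.
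\end{definition}

\begin{theorem}\label{NASH}
Under Assumption \ref{ASS}, for every $N\ge1$ the profile
$(\hat\alpha,\dots,\hat\alpha)$ is an $\epsilon_N$-Nash equilibrium, where
\[
\epsilon_N=\frac{L^2T^2}{4c_a}
\Big(\frac{\|U^1\|}{\sqrt N}+\frac{\|\hat X\|}{N}\Big)^2=O\Big(\frac1N\Big).
\]
\end{theorem}

\begin{proof}
By symmetry, it suffices to consider producer $1$. Under the given profile its
capacity is $\hat X$, and the average capacity is
$\bar X=\hat\mu+\frac1N\sum_jU^j$. By independence,
$\|\bar X-\hat\mu\|=\|U^1\|/\sqrt N$.

Suppose that producer $1$ switches to $\hat\alpha+h$ with $h\in\HH^N$, and put
$u=Kh$. Its capacity becomes $\hat X+u$ and the average becomes $\bar X+u/N$, so
\[
J^1(\hat\alpha+h,\hat\alpha^{-1})
=J(\hat\alpha+h;\hat\mu)+\ip{\hat X+u}{p(\bar X+u/N)-p(\hat\mu)}.
\]
Subtract the same identity for $h=0$ and use \eqref{SQ}. The gain from the switch
equals
\[
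-c_a\|h\|^2+\ip{u}{p(\bar X)-p(\hat\mu)}
+\ip{\hat X+u}{p(\bar X+u/N)-p(\bar X)}.
\]
By \eqref{PM}, $\ip{u}{p(\bar X+u/N)-p(\bar X)}\le0$. For the other terms we use
the Lipschitz bound in \eqref{PM} and $\|u\|\le T\|h\|$. The gain is therefore at
most
\[
-c_a\|h\|^2+LT\Big(\frac{\|U^1\|}{\sqrt N}+\frac{\|\hat X\|}{N}\Big)\|h\|,
\]
and the maximum of this quadratic in $\|h\|$ is $\epsilon_N$.
\end{proof}

\subsubsection{The Forward-Backward System}\label{FB}

In \cite{CW2026}, the equilibrium is described through the system
\begin{align}
d\mu_s&=\Big(-\delta\mu_s+\frac{Y_s-c_I}{2c_a}\Big)ds+\sigma^0\,dW^0_s,
\label{FSDE}\\
dY_s&=\big(\delta Y_s+c_p-P(s,\mu_s)\big)ds+Z_s\,dW^0_s,\qquad Y_T=0,
\label{BSDE}
\end{align}
whose unknowns are denoted there by $(\mu^X,\mu^Y,\hat Z^0)$. Theorems \ref{MAIN}
and \ref{NASH} do not use this description, and we conclude by recovering it.
Solutions are taken in $\mathcal L^2\times\mathcal L^2\times\HH^0$, on the time
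interval concerned, with $\mu$ and $Y$ continuous.

\begin{Proposition}
Under Assumption \ref{ASS}, the system \eqref{FSDE}--\eqref{BSDE} with
$\mu_0=\xi_0$ has exactly one solution. It satisfies $\mu=\hat\mu$ and
$(Y-c_I)/(2c_a)=\hat\alpha$. Furthermore, $Y_t=\psi(t,\mu_t)$ for all
$t\in[0,T]$, where $\psi$ is continuous and $LT$-Lipschitz in its second variable.
\end{Proposition}

\begin{proof}
(i) Equation \eqref{BSDE} says that $Y_T=0$ and that the process
\[
e^{-\delta s}Y_s+\int_0^se^{-\delta r}p(\mu)_r\,dr
\]
has differential $e^{-\delta s}Z_s\,dW^0_s$. Taking conditional expectations gives
$Y=K^*p(\mu)$. Conversely, for this $Y$ the displayed process is a bounded
martingale, and the martingale representation theorem supplies a unique
$Z\in\HH^0$. Equation \eqref{FSDE} with $\mu_0=\xi_0$ says that $\mu=m+K\alpha$,
where $\alpha=(Y-c_I)/(2c_a)$. The system thus amounts to $\alpha=R(\alpha)$, and
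the proof of Theorem \ref{MAIN} gives the first two assertions.

(ii) Let $t<T$ and $x\in\R$. Apply (i) on $[t,T]$, with initial value $x$ and the
Brownian motion $(W^0_s-W^0_t)_{s\ge t}$ in its own augmented filtration. This
gives a solution $(\mu^{t,x},Y^{t,x},Z^{t,x})$, which is also a solution on
$[t,T]$ relative to $\mathbb F^0$. The smaller filtration is trivial at time $t$,
so $\psi(t,x):=Y^{t,x}_t$ is deterministic. Set $\psi(T,\cdot)=0$.

(iii) Take any two solutions on $[t,T]$, with possibly random initial values. Let
$\Delta\mu$, $\Delta Y$, $\Delta Z$ be their differences, and $\Delta P$ the
difference of their prices. The product rule gives
\[
d(\Delta\mu_s\Delta Y_s)
=\Big(\frac{|\Delta Y_s|^2}{2c_a}-\Delta\mu_s\Delta P_s\Big)ds
+\Delta\mu_s\Delta Z_s\,dW^0_s .
\]
The stochastic integral is a martingale, as $\Delta\mu\in\mathcal L^2$ and
$\Delta Z\in\HH^0$. Moreover, $\Delta Y=K^*\Delta P$ on $[t,T]$, and
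$|\Delta P|^2\le-L\,\Delta\mu\,\Delta P$ by Assumption \ref{ASS}. Since
$\Delta Y_T=0$, we obtain
\[
|\Delta Y_t|^2
\le T\,\E\Big[\int_t^T|\Delta P_s|^2ds\,\Big|\,\F^0_t\Big]
\le-LT\,\E\Big[\int_t^T\Delta\mu_s\Delta P_s\,ds\,\Big|\,\F^0_t\Big]
\le-LT\,\Delta\mu_t\Delta Y_t .
\]
Hence $|\Delta Y_t|\le LT|\Delta\mu_t|$ a.s. In particular, $\psi(t,\cdot)$ is
$LT$-Lipschitz. Also, any solution on $[t,T]$ almost surely satisfies
$|Y_t-\psi(t,x)|\le LT|\mu_t-x|$ for all rational $x$. Letting
$x\to\mu_t(\omega)$ gives $Y_t=\psi(t,\mu_t)$ a.s.

(iv) For $t<s\le T$, step (iii) shows that $Y^{t,x}_s=\psi(s,\mu^{t,x}_s)$, the
case $s=T$ being trivial. Therefore
\[
|\psi(t,x)-\psi(s,x)|
\le\big|\E[Y^{t,x}_t-Y^{t,x}_s]\big|+LT\,\E|\mu^{t,x}_s-x|
\le C(1+|x|)\sqrt{s-t},
\]
with $C$ independent of $t,s,x$. The last inequality follows from \eqref{BSDE},
variation of constants in \eqref{FSDE}, and the bounds $0\le P\le P_{cap}$ and
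$|Y^{t,x}|\le T(P_{cap}+|c_p|)$. Together with the Lipschitz bound in $x$, it shows
that $\psi$ is continuous.
\end{proof}

\end{document}
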